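# Beyond $n+1$ Cells: Lower Bounds for Weighted and Refitted Conformal Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal optimal transport ranks a vector-valued score by matching it, together with $n$ calibration scores, to a reference grid. Ndiaye (2025) showed that the resulting prediction region is a union of at most $n+1$ polyhedra, all obtained from a single assignment. That result assumes equal weights and a predictor fixed in advance. On the real line, the same bound holds with arbitrary weights or with a refitted least squares predictor. We show that in the plane, on the standard radial grid, neither assumption can be removed.

With importance weights arbitrarily close to uniform, the region can require $2^{\Omega(n)}$ convex pieces, and $2^{\Omega(\sqrt n)}$ when the grid has as many radii as directions. A matching upper bound of $2^{O(n)}$ holds along every line. For a scalar response predicted by two aggregated models, deciding whether the weighted prediction set is empty is NP-hard, and computing its length is #P-hard. With equal weights and least squares refitted on one covariate, the region can have $n^{\Omega(\log n)}$ connected components while every leverage tends to zero. The same procedure returns an interval in dimension one. All the lower bounds come from one construction, which makes transport to the reference grid solve a prescribed planar flow problem.

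## 1 Introduction

Once we know that a prediction set is valid, can we write it down? A conformal method tests each candidate outcome and keeps those that pass. To report the result, measure it, or optimize a decision over it, we need a description that covers all candidates at once.

For vector-valued scores, Ndiaye (2025) tests a candidate $z$ by solving an optimal assignment between $Z_1,\ldots,Z_n,z$ and fixed targets $m_1,\ldots,m_{n+1}$. The candidate passes if its target is close enough to the origin. Although the assignment depends on $z$, the candidate's label is simply

$$
k(z)\in\operatorname*{argmin}_{j}\big\{\|z-m_j\|^2+\ell_j\big\},
\tag{1}
$$

where $\ell_j$ is the optimal cost of matching the calibration scores to the other targets. There are thus at most $n+1$ polyhedral cells, and they are computed in $O(n^3)$ operations.

**The Two Assumptions Behind the Cells.** Formula (1) needs the candidate to occupy exactly one target, and it needs the calibration scores to stay still while the candidate moves. Each requirement excludes a standard form of conformal prediction. Covariate shift and localization give the observations unequal weights. Full conformal prediction refits the model for each candidate, which moves every residual. Coverage survives both changes.

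> *Does a short description of the region survive them as well?*

### 1.1 Where Network Flows Enter Conformal Prediction

Place an observation at equal distance from two neighbouring targets. It is indifferent between them, and a small displacement puts a price on choosing one over the other. A chain of such observations acts as a wire, and an observation equidistant from the corners of a grid cell acts as a fork. A weight slightly above one injects mass, and a weight slightly below one absorbs it.

The transport problem can therefore carry out a planar flow computation. We put the candidate on the border between accepted and rejected targets, so that the outcome of the computation decides whether it passes.

### 1.2 Contributions Overview

- *Exponentially Many Pieces under Weighting.* On a planar grid with $n_R$ radii and at least 144 directions, the weighted region can require $2^{\Omega(n_R)}$ convex pieces (Theorem 4.3). For the deterministic rule, the weights can be arbitrarily close to uniform. With weights in $[1/2,3/2]$, the bound also holds for all but an exponentially small set of values of the randomization variable. Along lines, the worst case is $2^{\Theta(n)}$ (Proposition 4.4).

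- *Hardness with a Scalar Response.* When the score consists of the residuals of two models, emptiness of the weighted prediction set is NP-hard and its length is #P-hard (Theorem 4.5). With equal weights, (1) solves both problems in polynomial time.

- *Superpolynomially Many Components under Refitting.* Least squares with one covariate and two outputs can produce $n^{\Omega(\log n)}$ connected components, with equal weights and vanishing leverages (Theorem 5.2).

To our knowledge, these are the first superpolynomial lower bounds for conformal regions based on optimal transport.

### 1.3 Related Work

**Transport ranks and conformal prediction.** Transport ranks are due to Chernozhukov et al. (2017) and Hallin et al. (2021). Thurin et al. (2025) and Klein et al. (2025) calibrate a transport map fitted on separate data, whereas Ndiaye (2025) includes the candidate in the transport. Zhang et al. (2026) extend the polyhedral description to a learned metric. They also use a randomized weighted plan for localization (their Theorem C.1), which is the type of plan we study. Its validity follows the argument of Tibshirani et al. (2019).

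**Refitted predictors.** Exact full conformal sets for linear regression go back to Nouretdinov et al. (2001), and the corresponding predictive distributions to Vovk et al. (2017). For the Lasso, the fitted model can itself follow an exponentially long path (Mairal and Yu, 2012). In our example the fit is affine in the candidate, so all the complexity comes from the ranking.

**Parametric flows and paths.** We build on two known families of networks. The exponential family is that of Zadeh (1973), and the idea of encoding a number partitioning problem in its costs is due to Disser and Skutella (2019). The superpolynomial family is the planar shortest-path construction of Gajjar and Radhakrishnan (2019), which builds on Carstensen (1983). Those networks have freely chosen costs. Here the costs must be squared distances to a prescribed grid, the masses must be nearly or exactly equal, and the acceptance of one particular point must oscillate. Rote (2010) showed that partial least-squares matching under translation has polynomially many optima along a line. Our upper bound uses a monotonicity argument of the same kind.

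## 2 Weights and Refitting: Definitions and the Univariate Case

Write $N=n+1$ and fix $\alpha\in(0,1)$. We use the point grid of Ndiaye (2025, Section 4.1) in the plane, without copies of the origin. Its $N=n_Rn_S$ targets are

$$
m_{(r,\ell)}=\frac r{n_R}\,\theta_\ell,\qquad r\in[n_R],\quad \ell\in\mathbb Z/n_S\mathbb Z .
$$

The unit vectors $\theta_\ell$ are in counterclockwise order, with all angular gaps in $(0,\pi)$. We call $r$ the *ring* and $\ell$ the *ray*. The accepted set $J$ consists of the rings up to $r_\alpha=\lceil(1-\alpha)n_R\rceil$.

### 2.1 Weighted Transport

Give $Z_1,\ldots,Z_n$ and the candidate $Z_N=z$ positive weights $w_1,\ldots,w_N$ that sum to $N$ and do not depend on $z$. An optimal plan solves

$$
\min_{\pi\ge0}\ \sum_{i,j}\pi_{ij}\|Z_i-m_j\|^2
\quad\text{subject to}\quad
\sum_j\pi_{ij}=w_i,\qquad \sum_i\pi_{ij}=1 .
$$

The candidate's *row* is $p_j(z)=\pi_{Nj}$. For $\tau\in[0,1)$, define

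$$
\Omega^\tau=\Big\{z:\ \sum_{j\in J}p_j(z)>\tau w_N\Big\}.
$$

Under covariate shift, take weights proportional to the likelihood ratios and break ties symmetrically. Given the unordered sample, the test point is the $i$th point with probability $w_i/N$. An independent uniform $\tau$ therefore gives coverage $\sum_i\sum_{j\in J}\pi_{ij}/N=|J|/N$. The deterministic region $\Omega^0$ is conservative. With unit weights we recover the region given by (1).

Call $z$ *regular* if all optimal plans at $z$ have the same candidate row. A line has *$M$ alternations* if it contains $M$ accepted regular points with a rejected regular point between any two of them. The region is then not a union of fewer than $M$ convex sets, however ties are broken.

### 2.2 Refitted Transport

Let the inputs $X_i$ be real and let all weights equal one. For a candidate outcome $y$, fit least squares with an intercept to

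$$
(X_1,Y_1),\ldots,(X_n,Y_n),(X_N,y).
$$

Assign the $N$ residuals optimally to the targets. The region $\mathcal R$ contains $y$ when the last residual receives a label in $J$. The fit is symmetric in the observations, so exchangeability again gives coverage $|J|/N$. We write $H$ for the hat matrix. Its diagonal entries are the leverages.

### 2.3 The Univariate Case

On the line, optimal transport is sorting. For any weights, the candidate's row depends only on which of the $n+1$ gaps contains it.

Under refitting, the difference between the last residual and the $i$th is affine in $y$, with slope $1-H_{NN}+H_{iN}$. The rank therefore changes at most $n$ times. If all leverages are below $1/2$, then $|H_{iN}|<1/2$ and every slope is positive. The rank is then monotone in $y$, and a block of consecutive labels gives an interval; see Vovk et al. (2017).

## 3 Networks Inside the Reference Grid

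A *network* is a planar directed graph with degrees at most three and out-degrees at most two. It has arc costs and vertex supplies $\beta_j$. A flow is nonnegative, and its outflow minus its inflow at $j$ equals $\beta_j$.

A *step* joins two targets that are neighbours on a ring or on a ray. A *drawing* places the vertices at distinct targets and represents each arc by a path of steps, called its *wire*. Wires meet only at their ends. The drawing is *clean* if:

- **(C1)** At a vertex with two outgoing arcs, the two first steps are adjacent sides of a grid trapezoid whose fourth corner is unused.
- **(C2)** Each wire contains two consecutive steps, one radial and one angular, that start at interior points of the wire.

**Lemma 3.1 (Clean Drawings).** *Take a drawing in a rectangular or cylindrical grid, and spread its rows and columns at least $\Lambda\ge12$ steps apart. Changes within two steps of the result make it clean. Vertices whose two outgoing steps were perpendicular keep those steps. Each wire also has a straight run of $\Lambda-9$ steps that start at interior points and differ from the steps in (C2).*

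Drawings are available in general. Every connected planar graph with $k$ vertices and maximum degree four has a drawing with $O(k)$ rows and columns, computable in polynomial time (Biedl and Kant, 1998).

We now attach one observation to each target $j$. It will send its mass to $m_j$, except for what it passes along the steps leaving $j$.

**Proposition 3.2 (Transport Simulates Flow).** *Draw a network cleanly, with supplies $\beta_j\ge-1$, and set $\beta_j=0$ at all other targets. There are base points $z_j^0$ and a number $\Gamma>0$, depending only on the drawing and the grid, with the following property.*

*Give observation $j$ the weight $1+\beta_j$ and the position $z_j^0+\eta u_j$, where $\|u_j\|\le U$ and $0<\eta<\Gamma/(8NU)$. Give each step $j\to j'$ the cost*

$$
-2\langle u_j,\ m_{j'}-m_j\rangle .
\tag{2}
$$

*Suppose that some minimum-cost flow has inflow at most one at every target. Then, in every optimal plan, observation $j$ sends mass only to $m_j$ and along the steps leaving $j$. The masses on the steps form a minimum-cost flow.*

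One displacement inside a wire is enough to give it any constant cost. When the displacements have the form $u_j=o_j+b_j\xi$ with $o_j\in\mathbb R^2$ and $b_j\in\mathbb R$, the two steps in (C2) give it any cost that is affine in $\xi\in\mathbb R^2$.

## 4 Geometry and Computation under Weighting

### 4.1 A Staircase with Exponentially Many Steps

For now we allow arcs to have capacities. These will be converted into weights. Let $c_1,\ldots,c_k\ge0$ satisfy $c_i\ge c_1+\cdots+c_{i-1}$.

The network $\mathcal Z_0$ is one arc of capacity one and cost zero. To form $\mathcal Z_i$, add an entrance $s$, an exit $t$, and vertices $s',t'$. Join them by four arcs of capacity $2^{i-1}$:

$$
s\to s',\quad t'\to t\quad\text{of cost }0,
\qquad\qquad
s\to t',\quad s'\to t\quad\text{of cost }\tfrac12(c_1+\cdots+c_i).
$$

Then add free, uncapacitated arcs from $s'$ to the entrance of $\mathcal Z_{i-1}$ and from its exit to $t'$. This is a form of Zadeh's network. As the flow through $\mathcal Z_i$ increases, the flow through $\mathcal Z_{i-1}$ first rises and then falls.

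**Lemma 4.1 (Subset Sums as Marginal Costs).** *The minimum cost of sending $x\in[0,2^k]$ through $\mathcal Z_k$ is convex and piecewise linear. Its slopes on successive unit intervals are the $2^k$ subset sums of $c_1,\ldots,c_k$, in nondecreasing order.*

An oscillation inside the network does not yet affect the prediction region. To make it do so, we let the candidate compare two networks $\mathcal F$ and $\mathcal G$. Add vertices $A,B$ and the uncapacitated arcs

$$
A\to B,\qquad A\to\operatorname{in}(\mathcal G),\qquad
\operatorname{out}(\mathcal G)\to B,\qquad
B\to\operatorname{in}(\mathcal F),\qquad
\operatorname{out}(\mathcal F)\to A .
\tag{3}
$$

The first two arcs cost $-\zeta_1$ and $-\zeta_1-\zeta_2$, and the others are free. Assume that the cost functions of $\mathcal F$ and $\mathcal G$ are convex and piecewise linear with integer breakpoints.

Let $F$ count the unit intervals on which the slope for $\mathcal F$ is less than $\zeta_1$, and let $F^+$ count those on which it is at most $\zeta_1$. Define $G$ and $G^+$ in the same way from $\mathcal G$ and $\zeta_2$.

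**Lemma 4.2 (Comparison).**

1. *If $F=F^+\ge G=G^+$, every optimal circulation sends $F-G$ along $A\to B$ and $G$ along $A\to\operatorname{in}(\mathcal G)$.*
2. *If $F^+\le G$, every optimal circulation sends nothing along $A\to B$.*

We place the candidate at $A$, on the first rejected ring, with the wire $A\to B$ pointing inward. Its position determines $(\zeta_1,\zeta_2)$, and its accepted mass is proportional to $(F-G)_+$. The boundary of the region becomes a staircase.

**Theorem 4.3 (Exponentially Many Convex Pieces).** *Suppose that $n_S\ge144$ and*

$$
k:=\Big\lfloor\frac{\min(\alpha,1-\alpha)\,n_R}{36}\Big\rfloor-4\ \ge1 .
$$

*Fix $\varepsilon\in(0,1]$ and a nonzero $v\in\mathbb R^2$. There are calibration scores and weights in $[1-\varepsilon/2,\,1+\varepsilon/2]$ such that, for every $\tau\in[0,\varepsilon)$, some line parallel to $v$ has at least*

$$
(1-\tau/\varepsilon)\,2^k-1
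$$

*alternations for $\Omega^\tau$. With these weights, the conclusion holds on an open set of calibration scores.*

Taking $n_R=n_S$ gives $2^{\Omega(\sqrt n)}$ pieces, and taking $n_S=144$ gives $2^{\Omega(n)}$. Randomization does not remove the difficulty. With $\varepsilon=1$, the region needs at least $2^{k/2}-1$ convex pieces whenever $\tau\le1-2^{-k/2}$.

### 4.2 A Matching Upper Bound along Lines

When the candidate moves in a fixed direction, its mass can only move toward targets lying further in that direction. This limits the number of rows.

**Proposition 4.4 (Rows along a Line).** *Consider any dimension, targets and weights, and fix a line.*

1. *The regular points of the line have at most $1+n(n+2)2^n$ distinct rows, and the number of alternations is at most the number of rows.*
2. *If all weights are integer multiples of $1/Q$ for an integer $Q$, there are at most $1+nQw_N$ such rows.*
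3. *The number of alternations, averaged over a uniform $\tau$, is at most $n+1$.*

The largest possible number of alternations is therefore $2^{\Theta(n)}$. Unit weights give back the bound $n+1$. The last two items show that, in Theorem 4.3, the weights must be finely spaced and the line must depend on $\tau$.

### 4.3 Model Aggregation

Aggregation is one of the motivating applications in Ndiaye (2025). With a response in $[0,1]$ and two models, the deterministic prediction set is

$$
\mathcal C=\big\{y\in[0,1]:\ (y-\widehat y_1(x),\ y-\widehat y_2(x))\in\Omega^0\big\}.
$$

The score runs along a segment parallel to $(1,1)$. Multiplying all scores by a positive constant preserves the optimal plans, so any such segment can be realized. By Theorem 4.3, this set of real numbers can have $2^{\Omega(n)}$ connected components. Even questions that do not require listing them are hard.

**Theorem 4.5 (Hardness of the Prediction Set).** *Fix rational $\alpha\in(0,1)$ and $\varepsilon\in(0,1]$. The input consists of a rational grid with $n_R=n_S$, rational calibration scores, two rational predictions, and rational weights in $[1-\varepsilon/2,\,1+\varepsilon/2]$. Deciding whether $\mathcal C$ is nonempty is NP-hard, and computing its length is #P-hard. Both statements hold for every tie-breaking rule.*

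## 5 Geometry under Refitting

With equal weights, each wire carries zero or one unit, so the staircase is no longer available. Refitting offers something else: every residual moves with the candidate, at a speed set by its covariate. This lets us use a network in which all the costs vary.

**Theorem 5.1 (Gajjar and Radhakrishnan, 2019).** *There is $c_0>0$ such that, for every large $k$, some planar directed acyclic graph with at most $k$ vertices has the following property. Its arc costs are affine in a parameter $\lambda\in\mathbb R$, and the cost of a shortest path between two specified vertices has at least $k^{c_0\log k}$ affine pieces.*

Some arc must enter and leave the shortest path superpolynomially often, and we put the candidate on that arc. Three difficulties remain. The candidate moves much faster than the other residuals. The residuals must satisfy the normal equations. Finally, crossing a line many times does not make a region disconnected.

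We offset the candidate's speed by many slow observations on its wire. We satisfy the normal equations with observations that play no part in the network. We then use the second coordinate of the outcome to enclose each accepted stretch.

**Theorem 5.2 (Superpolynomially Many Components).** *There is $c=c(\alpha)>0$ such that the following holds whenever $D:=\min(n_R,n_S)\ge1/c$. There are observations $(X_i,Y_i)\in\mathbb R\times\mathbb R^2$ and a test input $X_N$ for which every leverage is at most $1/(c\sqrt D)$ and $\mathcal R$ has at least*

$$
D^{\,c\log D}
$$

*bounded connected components. This holds for every tie-breaking rule and on an open set of data.*

For $n_R=n_S$, the bound is $n^{\Omega(\log n)}$. In the example, one label is surrounded by another, which a monotone map does not allow. The refitted transform therefore also fails the monotonicity that Ndiaye (2025) requires of a predictive distribution, however small the leverages are.

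**Remark 5.3 (Scope).** Our results concern exact descriptions in the worst case. The constructed features are very small, and we make no claim about typical samples or approximate regions. We do not know whether Theorem 5.2 is tight. A matching upper bound would have to control a parametric assignment problem; see Hrubeš and Yehudayoff (2021) for the general question.

## A Proofs

We use the following standard fact twice. The difference of two plans with the same marginals is a positive combination of simple alternating cycles in the bipartite graph. Each cycle raises only entries where the difference is positive and lowers only entries where it is negative.

### A.1 Proofs for the Network Construction

#### A.1.1 Proof of Lemma 3.1

Use coordinates in which steps have length one. Consider a vertex at $(0,0)$ with two outgoing arcs. If their first steps are perpendicular, the fourth corner is one of $(\pm1,\pm1)$, which is unused after spreading.

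Otherwise, up to symmetry, the steps point to $(\pm1,0)$, and any incoming wire arrives through $(0,-2)$ and $(0,-1)$. Move the vertex to $(0,-2)$. Route its outgoing wires through

$$
(0,-1),(0,0),(-1,0)
\qquad\text{and}\qquad
(1,-2),(2,-2),(2,-1),(2,0).
$$

The fourth corner $(1,-1)$ is unused. This gives (C1).

The first step of each original wire has become a straight segment of at least $\Lambda$ steps. Number its points from zero, and replace the step from point 4 to point 5 by the other three sides of a unit square. This gives (C2).

The changes at vertices stay within two steps, in each coordinate, of a crossing of an original row and column. Each detour is at least four steps along its segment from any such crossing, and one step to the side. Hence no two changes interfere. The steps from point 6 to point $\Lambda-3$ form the required run. ∎

#### A.1.2 Proof of Proposition 3.2

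**Base points.** Define a set of targets $E_j$ as follows. It is $\{j\}$ if no step leaves $j$, the two ends of the step if one does, and the trapezoid of (C1) if two do. Thus $E_j$ is the product of one or two consecutive rings with one or two consecutive rays. Let $\varrho$ be the mean radius of its rings, and put

$$
z_j^0=\varrho\,\theta_\ell\quad\text{for one ray},
\qquad
z_j^0=\varrho\,\frac{\theta_\ell+\theta_{\ell+1}}{1+\langle\theta_\ell,\theta_{\ell+1}\rangle}\quad\text{for two rays}.
$$

Then $\langle z_j^0,\theta\rangle\le\varrho$ for every grid direction $\theta$, with equality exactly on these rays. For a target $\rho\theta$,

$$
\|z_j^0-\rho\theta\|^2-\|z_j^0\|^2
=\rho^2-2\rho\langle z_j^0,\theta\rangle
\ge(\rho-\varrho)^2-\varrho^2 .
$$

The targets nearest to $z_j^0$ are therefore exactly those of $E_j$. Consequently,

$$
d_{jj'}:=\|z_j^0-m_{j'}\|^2-\|z_j^0-m_j\|^2
$$

vanishes for $j'\in E_j$ and is positive otherwise. Let $\Gamma$ be its smallest positive value.

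**Optimal plans.** Up to a constant in each row, the transport cost is

$$
d_{jj'}-2\eta\langle u_j,m_{j'}-m_j\rangle ,
$$

and the second term has absolute value at most $4\eta U$. Take a minimum-cost flow with inflows at most one. Put its values on the steps and put one minus the inflow on the diagonal. This defines a plan $\pi^0$, supported where $d=0$.

Suppose that an optimal plan $\pi$ has $\pi_{jj'}>0$ with $j'\notin E_j$. One of the cycles of $\pi^0-\pi$ lowers this entry. It raises only entries where $d=0$, and it has at most $2N$ entries. Adding a small multiple of it to $\pi$ changes the cost at a rate of at most $-\Gamma+8N\eta U<0$, a contradiction.

Each unused target is thus filled by its own observation, so the fourth corners in (C1) receive no other mass. The off-diagonal entries of $\pi$ lie on steps, and the marginal constraints say that they form a flow. Up to the row constants, the cost of $\pi$ is $\eta$ times the cost of this flow. Comparison with $\pi^0$ shows that the flow is optimal. ∎

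### A.2 Proofs for Weighted Transport

#### A.2.1 Proof of Lemma 4.1

We argue by induction, the case of $\mathcal Z_0$ being immediate. Let $f_i$ be the cost function of $\mathcal Z_i$. Put $V=2^{i-1}$ and $\bar c=(c_1+\cdots+c_i)/2$.

Suppose that $x$ units cross $\mathcal Z_i$ and $x'$ units cross $\mathcal Z_{i-1}$. By conservation, $s\to s'$ and $t'\to t$ together carry $x+x'$, while $s\to t'$ and $s'\to t$ together carry $x-x'$. Hence

$$
0\le x'\le\min(x,\,2V-x).
$$

Every such pair is feasible, by splitting both totals equally. Its least cost is $f_{i-1}(x')+\bar c\,(x-x')$. The slopes of $f_{i-1}$ are at most $c_1+\cdots+c_{i-1}\le\bar c$, so the largest $x'$ is optimal. Therefore

$$
f_i(x)=
\begin{cases}
f_{i-1}(x),&0\le x\le V,\\
f_{i-1}(2V-x)+2\bar c\,(x-V),&V\le x\le2V .
\end{cases}
$$

The new slopes are $2\bar c$ minus the old ones, in reverse order. They are the sums over the subsets of $[i]$ that contain $i$, and none is smaller than an old slope. ∎

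#### A.2.2 Proof of Lemma 4.2

Let $x$ and $x'$ be the flows through $\mathcal F$ and $\mathcal G$, and let $f,g$ be their cost functions. The arc $A\to B$ carries $x-x'$. The problem is to minimize

$$
\big(f(x)-\zeta_1x\big)+\big(g(x')-\zeta_2x'\big)\qquad\text{subject to }x\ge x' .
$$

The two terms are separately minimized on $[F,F^+]$ and $[G,G^+]$. In the first case, the unique unconstrained minimizer is feasible. In the second, an optimum with $x>x'$ would be an unconstrained minimizer by convexity. This would give $x\le F^+\le G\le x'$, a contradiction. ∎

#### A.2.3 Proof of Theorem 4.3

Put $K=2^k$ and $\delta=\varepsilon/K$. Let $\mathcal F$ and $\mathcal G$ be copies of $\mathcal Z_k$ with $c_i=2^{i-1}$, so that their slopes are $0,1,\ldots,K-1$. Join them by (3).

**Drawing.** Start with a cylinder of four columns, using coordinates (ring, column) with columns taken modulo four. The four new arcs of each level form a whole ring.

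For $0\le i<k$, put the vertices $s,s',t,t'$ of level $k-i$ of $\mathcal F$ on ring $-2-i$, in columns $i,i+1,i+2,i+3$. Put those of $\mathcal G$ on ring $3+i$, in columns $i+1,i+2,i+3,i+4$. The links between levels are single radial steps. Each copy of $\mathcal Z_0$ runs along half of the next ring.

Put $A=(1,0)$ and $B=(0,0)$. Draw the arcs (3) as

$$
\begin{aligned}
&A\to B,\\
&A\to(1,1)\to(2,1)\to(3,1),\\
&(3,3)\to(2,3)\to(2,2)\to(1,2)\to(0,2)\to(0,1)\to B,\\
&B\to(-1,0)\to(-2,0),\\
&(-2,2)\to(-1,2)\to(-1,3)\to(0,3)\to(1,3)\to A .
\end{aligned}
$$

These wires meet only at their ends. The first steps at $A$ point inward and counterclockwise.

**Capacities become weights.** Spread the drawing by a factor of three. Along the wire of each arc $a\to a'$ of capacity $V$, insert two vertices and replace the arc by

$$
a\to a_-\leftarrow a_+\to a',
\qquad \beta_{a_\pm}=\pm V\delta .
$$

The first arc keeps the original cost and the others are free. A flow $\delta x$ on the first arc forces $\delta(V-x)$ on the second and $\delta x$ on the third. Flows in the new network thus correspond to $\delta$ times the circulations of the old one.

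Every inflow is at most $K\delta\le1$. Since $V\le K/2$, the weights $1+\beta_j$ lie in $[1-\varepsilon/2,\,1+\varepsilon/2]$. The weight at $A$ is one.

Apply Lemma 3.1 with $\Lambda=12$. The result needs 144 rays and lies within $36(k+3)+2$ rings of $A$. By the choice of $k$, it fits in the reference grid with $A$ on ring $r_\alpha+1$, on any ray.

**The candidate.** Choose a ray $\ell$ with $\langle v,\theta_\ell\rangle<0\le\langle v,\theta_{\ell+1}\rangle$. Such a ray exists because all angular gaps are less than $\pi$. Place $A$ on it, and let the observation at $A$ be the candidate, at position $z_A^0+\eta\xi$. Let $m^{\rm in}$ and $m^{\rm cc}$ be the inward and counterclockwise neighbours of $m_A$. By (2), the two arcs leaving $A$ have the costs required in (3), with

$$
\zeta_1(\xi)=2\langle\xi,\,m^{\rm in}-m_A\rangle,
\qquad
\zeta_2(\xi)=2\langle\xi,\,m^{\rm cc}-m^{\rm in}\rangle .
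$$

These linear forms are independent. Moreover,

$$
\gamma_1:=\zeta_1(v)=-\frac{2\langle v,\theta_\ell\rangle}{n_R}>0,
\qquad
\gamma_2:=\zeta_2(v)=\frac{2(r_\alpha+1)\langle v,\theta_{\ell+1}\rangle-2r_\alpha\langle v,\theta_\ell\rangle}{n_R}>0 .
$$

Multiply the costs in $\mathcal F$ by $\gamma_1$ and those in $\mathcal G$ by $\gamma_2$. Realize each cost by one displacement inside its wire. Choose $\eta$ so that Proposition 3.2 applies at the finitely many values of $\xi$ used below. Among $m_A$, $m^{\rm in}$ and $m^{\rm cc}$, only $m^{\rm in}$ is accepted. The candidate's accepted mass is therefore the flow on $A\to B$.

**The line.** Put $q=\lfloor\tau/\delta\rfloor\in\{0,\ldots,K-1\}$. Choose $\xi_q$ with $\zeta_1(\xi_q)=\gamma_1(q+\tfrac12)$ and $\zeta_2(\xi_q)=0$, and consider $\xi=\xi_q+\lambda v$. For integers $0\le h\le K-q-2$, we have $F=F^+$, $G=G^+$ and

$$
(F,G)=
\begin{cases}
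(h+q+1,\ h+1)&\text{at }\lambda=h+\tfrac14,\\
(h+q+2,\ h+1)&\text{at }\lambda=h+\tfrac34 .
\end{cases}
$$

By Lemma 4.2 these points are regular, and the accepted masses are $q\delta\le\tau$ and $(q+1)\delta>\tau$. The line has $K-q-1\ge(1-\tau/\varepsilon)K-1$ alternations.

Finally, the polytope of plans depends only on the weights. After a small perturbation of the scores, its optimal vertices at each of these points are among the previous ones. The rows are therefore unchanged. ∎

#### A.2.4 Proof of Proposition 4.4

Parametrize the line as $z_0+\lambda v$, and order the targets by nondecreasing $\langle v,m_j\rangle$. Let $\pi,\pi'$ be optimal at regular points $\lambda<\lambda'$.

A simple cycle of $\pi'-\pi$ that visits the candidate moves its mass from one target $j$ to one target $j'$. A small multiple of this cycle can be added to $\pi$ and subtracted from $\pi'$. Its cost is positive at $\lambda$, by regularity, and nonpositive at $\lambda'$. The second cost minus the first equals $-2(\lambda'-\lambda)\langle v,m_{j'}-m_j\rangle$, so $j'>j$.

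The partial sums $P_h=\sum_{j\le h}p_j$, for $h\in[n]$, are thus nonincreasing over the regular points. At least one of them decreases whenever the row changes. In particular, a row never returns after being replaced, so the number of rows bounds the number of alternations.

Some optimal plan is a vertex of the polytope, and its support is a forest. Delete the candidate from this forest. Each remaining tree contains at most one neighbour $j$ of the candidate. For that neighbour, $p_j$ is the number of targets in the tree minus the total weight of its observations. Hence

$$
P_h=a-\sum_{i\in I}w_i
\qquad\text{for some }a\in\{0,\ldots,N\}\text{ and }I\subseteq[n].
$$

Each $P_h$ takes at most $(n+2)2^n$ values. If the weights are multiples of $1/Q$, it takes at most $Qw_N+1$ values, since it lies in $[0,w_N]$. This proves the first two items.

Each unit of moved mass lowers $\sum_hP_h$ by at least one, and this sum lies in $[0,nw_N]$. The accepted fraction $\sum_{j\in J}p_j/w_N$ therefore has total variation at most $n$ over the regular points. Its number of crossings of the level $\tau$ integrates to at most $n$, which proves the third item. ∎

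#### A.2.5 Proof of Theorem 4.5

We reduce from Subset Sum, which is NP-complete and whose counting version is #P-complete. Let $a_1,\ldots,a_k$ be positive integers and let $a_0$ be the positive integer to be reached. Put $K=2^k$ and $W=2+2\sum_{i=0}^ka_i$. For $I\subseteq[k]$, write

$$
h(I)=\sum_{i\in I}2^{i-1},\qquad \Delta(I)=\sum_{i\in I}a_i-a_0 .
$$

Then $|\Delta(I)|\le W/2-1$.

Joining two networks in parallel merges their lists of slopes. Let $\mathcal F$ consist of two copies of $\mathcal Z_k$ in parallel, built on $c_i=W2^{i-1}\pm a_i$ and entered through arcs of cost $\mp a_0$. Both sequences satisfy the growth condition because $W\ge\sum_ia_i$. By Lemma 4.1, the slopes of $\mathcal F$ are $Wh(I)\pm\Delta(I)$.

For $\mathcal G$, take $\mathcal Z_k$ with $c_i=W2^{i-1}$, double its capacities, and enter it through an arc of cost $1/2$. Add in parallel one arc of capacity one and cost $-W$. The slopes of $\mathcal G$ are $-W$ once and each $Wh(I)+1/2$ twice.

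Join $\mathcal F$ and $\mathcal G$ by (3), and remove the capacities as in Section A.2.3, with $\delta=\varepsilon/(2K)$. All inflows are at most one and the weights lie in the stated interval. The network is planar and has $O(k)$ vertices. Draw it in a rectangle and apply Lemma 3.1. A symmetry of the square makes the two steps at $A$ point inward and counterclockwise.

The drawing fits in a grid with $n_R=n_S=O_\alpha(k)$, for which we choose rational directions of polynomial bit length. Place $A$ and rescale the costs as in Section A.2.3, with $v=(1,1)$. Let the candidate run over

$$
\xi=\lambda v,\qquad -W/2\le\lambda\le WK-W/2 .
$$

The base points, the displacements and an admissible $\eta$ are rational and computable in polynomial time.

Suppose that $|\lambda-Wh|\le W/2$ with $h=h(I)$, and write $\Delta=\Delta(I)$. Then

$$
\begin{aligned}
F^+&=2h+\mathbf 1\{\lambda\ge Wh+\Delta\}+\mathbf 1\{\lambda\ge Wh-\Delta\},\\
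G&=2h+1+2\cdot\mathbf 1\{\lambda>Wh+\tfrac12\}.
\end{aligned}
$$

By Lemma 4.2, the candidate is rejected unless $Wh+|\Delta|\le\lambda\le Wh+\tfrac12$. Since $\Delta$ is an integer, this forces $\Delta=0$. Conversely, if $\Delta=0$ and $Wh<\lambda<Wh+\tfrac12$, then $F=F^+=2h+2$ and $G=G^+=2h+1$, so the candidate is accepted.

Up to endpoints, the accepted set consists of one interval of length $1/2$ for each solution. Rescale all scores so that the segment corresponds to $y\in[0,1]$. Then $\mathcal C$ is nonempty exactly when a solution exists, and its length is the number of solutions divided by $2WK$. ∎

### A.3 Proof of Theorem 5.2

Throughout, $D$ is large in terms of $\alpha$. Put $L=\lceil\sqrt D\rceil$ and $k=\lfloor c_1\sqrt D\rfloor$, where $c_1=c_1(\alpha)>0$ is small.

**An oscillating arc.** Take the graph of Theorem 5.1 and choose a parameter value inside each affine piece. At such a value, all shortest paths have the slope of that piece. Perturb the constant terms of the costs slightly so that each of these shortest paths is unique. Consecutive paths have different slopes, so they differ.

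There are at most $3k$ arcs. Hence there are an arc $e$ and values $\lambda_0<\cdots<\lambda_{2M}$, with

$$
M\ge\frac{k^{c_0\log k}-1}{6k}-1=D^{\Omega(\log D)},
$$

such that the shortest path uses $e$ at even indices and avoids it at odd indices. Let $\Psi(\lambda)$ be the least cost of a path using $e$, minus the least cost of a path avoiding it. This continuous function is negative at even indices and positive at odd indices.

In series with $e$, insert two parallel routes of costs $\mu$ and $-\mu$. The parameter is now $\xi=(\lambda,\mu)$. Every shortest path avoids $e$ when $|\mu|<\Psi(\lambda)$, and every shortest path uses $e$ when $|\mu|>\Psi(\lambda)$. Choose $\bar\mu$ larger than the maximum of $\Psi$ on $[\lambda_0,\lambda_{2M}]$, and define

$$
R_h=[\lambda_{2h-2},\lambda_{2h}]\times[-\bar\mu,\bar\mu],\qquad h\in[M].
$$

The arc $e$ is used everywhere on the boundary of $R_h$. It is avoided at the interior point $(\lambda_{2h-1},0)$.

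**The network.** Attach a new initial vertex of supply $1$ and a new final vertex of supply $-1$ by free arcs. Replace each vertex of degree at least three by a free directed cycle, with one vertex for each incident arc in the planar order. We obtain a network with $O(k)$ vertices, whose only directed cycles are these free ones.

Its minimum-cost flows consist of shortest paths and free cycles, and $e$ lies on no cycle. A simple shortest path is a minimum-cost flow with inflows at most one.

Draw the network in a rectangle and apply Lemma 3.1 with $\Lambda=L+12$. For small $c_1$, the result has at most $\min(\alpha,1-\alpha)D/2$ rows and columns. Orient and place it so that the straight run on the wire of $e$ points outward and begins at a target $A=(r_\alpha,\ell)$.

The candidate is the observation at $A$. It stays at the accepted target $m_A$ when $e$ is avoided, and moves to ring $r_\alpha+1$ when $e$ is used. The weights $1+\beta_j$ equal one, except for a two at the initial vertex and a zero at the final vertex. We realize them by $N$ observations of unit weight, two of which coincide. By Birkhoff's theorem, an optimal assignment of these observations gives an optimal plan.

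**Displacements.** Take $u_j=o_j+b_j\xi$. The two steps in (C2) have linearly independent directions. We use them to give each wire $\gamma$ times its prescribed cost, where $\gamma>0$ will be small. The coefficients involved are $O(\gamma)$ as $\gamma\to0$.

Give the candidate $b_A=L/2$, and give the next $L$ observations on its run $b_j=-1/2$, all with $o_j=0$. Their steps share the vector $\theta_\ell/n_R$, so their contributions to (2) cancel. All other observations on the drawing have $u_j=0$. At unused targets we take $o_j=0$. There $b_j$ is still free, because it affects no step.

**The regression data.** Set $Y_j=z_j^0+\eta o_j$ for every $j$, so that $Y_A=z_A^0$ is a base value for the candidate. Set $X_A=1$, and $X_j=-b_j$ for $j\ne A$. We choose the covariates at unused targets so that, summing over all $N$ observations,

$$
\sum_jX_j=0,\qquad \sum_jX_jY_j=0,\qquad \sum_jX_j^2=1+\frac L2 .
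\tag{4}
$$

This takes three adjustments. The remaining unused targets receive $X_j=0$.

First, the candidate and its $L$ companions lie on ray $\ell$. They contribute $\sigma=1+L/2$ to the first sum, $\sigma\bar\rho\,\theta_\ell$ to the second for some $\bar\rho\in[0,1]$, and $1+L/4$ to the third. This ray has $P\ge n_R/2$ unused targets. Let their radii $\rho_i$ have mean $\rho_0$ and variance $V$. Distinct radii differ by at least $1/n_R$, so

$$
V\ge\frac{P^2-1}{12n_R^2}\ge\frac1{64}.
$$

Give these targets the covariates

$$
-\frac{\sigma}{P}\Big(1+\frac{(\bar\rho-\rho_0)(\rho_i-\rho_0)}{V}\Big).
$$

They cancel the contributions to the first two sums. Their squares add up to at most $65\sigma^2/P\le520$, because $\sigma\le2\sqrt D$.

Second, the observations from (C2) contribute $O(\gamma)$ to the first two sums, uniformly in $\eta\le1$. Cancel this with three non-collinear targets on two adjacent unused rays. Fix $\gamma$ so small that these three covariates and those from (C2) add at most one to the third sum.

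Third, the sum of squares is now at most $522+L/4$, which is less than $1+L/2$. On another unused ray, put the pattern $(x,-x,-x,x)$ on each of $\lfloor n_R/4\rfloor$ disjoint blocks of four consecutive rings. This leaves the first two sums unchanged. Some $x\in[0,1]$ gives the third equality in (4).

Every $X_j^2$ is at most 520. The leverages therefore satisfy

$$
H_{jj}=\frac1N+\frac{X_j^2}{1+L/2}=O(D^{-1/2}).
$$

**The region.** Consider the candidate outcome $y=z_A^0+\eta(1+L/2)\,\xi$. By (4), the fitted slope is $\eta\xi$. Apart from the intercept, the residuals are

$$
Y_j-\eta X_j\xi=z_j^0+\eta u_j\quad(j\ne A),
\qquad
y-\eta\xi=z_A^0+\eta u_A .
$$

The intercept translates all residuals equally, which changes the cost of every assignment by the same amount. The displacements are bounded on $\bigcup_hR_h$, uniformly in $\eta\le1$. Hence Proposition 3.2 applies there once $\eta$ is small.

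Every optimal assignment rejects the candidate on the boundary of each $R_h$ and accepts it at $(\lambda_{2h-1},0)$. Each of the $M$ rectangles thus encloses its own bounded component of $\mathcal R$.

These boundaries and interior points form a compact set of outcomes. On it, the best accepting assignment and the best rejecting assignment have different costs, and both costs are continuous in the outcome and the data. The components therefore persist under small perturbations of all inputs and responses. Taking $c$ small enough gives both bounds in the statement. ∎
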